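\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}

\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{corollary}
\declaretheorem[sibling=theorem,style=definition]{definition}
\declaretheorem[sibling=theorem,style=definition]{example}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bad}{\mathsf{bad}}
\newcommand{\ok}{\mathsf{ok}}
\renewcommand{\phi}{\varphi}

\title{Verifying Systems That Weigh the Evidence\\ for Two Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider systems with finite control that accumulate evidence about a
hidden hypothesis and act by comparing their exact posterior with thresholds.
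With two hypotheses, we show that it is decidable whether such a system meets
a safety specification with probability~1 under every scheduler, even if the
true hypothesis changes over time. If it does not change, the same holds for
all specifications in linear temporal logic. Both results assume rational
probabilities and a condition on ties: either the posterior never lands
exactly on a threshold, or all ties are broken in one direction and updating
never reverses the order of beliefs. In the second case no prior need be
given. The problem becomes undecidable if we add a third hypothesis, if we
allow eventualities together with a changing hypothesis, or if we ask for some
scheduler instead of every scheduler.
\end{abstract}

\section{Introduction}

Suppose that a monitor watches a user who may be an intruder. Each request of
an intruder looks suspicious with probability $4/5$, and each request of an
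honest user with probability $2/5$. A suspicious request then doubles the odds
of an intrusion, and an ordinary one divides them by three. The monitor
quarantines the user when the probability of an intrusion reaches $0.99$, and
stops watching when it falls below $0.01$. In between it may do other things.
Perhaps it switches to a second sensor at $0.9$, and keeps a file locked while
that sensor is running. Can the monitor ever release a user and leave the file
locked? Does the answer depend on the prior?

These look like routine questions in verification, but the monitor is not a
finite-state system. Starting from even odds, it can arrive at any odds
$2^i3^{-j}$ between its outer thresholds, and these numbers are dense. If we
round them we verify a different monitor, since rounding errors accumulate and
there is no bound on the number of observations.

Halpern and Pucella (2006) introduced their logic of evidence with mechanisms
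of this kind in mind. They wanted to specify such mechanisms and prove them
correct without assuming a particular prior. They obtain a complete
axiomatization, but their only temporal operator is ``next'', so a formula
looks only a bounded number of observations ahead. It cannot say that
something never happens, or that a decision is eventually made.

The same restriction appears in the model-checking procedures for
probabilistic knowledge of Huang, Luo, and van der Meyden (2011). Van der
Meyden and Patra (2015) showed that it cannot be dropped in general: for an
agent with perfect recall in an arbitrary partially observed Markov chain,
unbounded temporal operators make model checking undecidable. That result does
not cover the basic case of sequential statistics, in which all that is hidden
is which of \emph{two} hypotheses holds. This is the setting of Wald's (1945)
sequential test and of Shiryaev's (1963) change detector. If the hypothesis is
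fixed and all likelihood ratios are powers of one number, the evidence is an
integer counter, and methods for one-counter systems apply (Serre, 2006;
Br\'azdil, Bro\v{z}ek, Etessami, Ku\v{c}era, \& Wojtczak, 2010). Our monitor
already fails this condition, and we know of no earlier decision procedure
that does without it.

In this paper we give such a procedure, and show that three natural extensions
have none. Following Vardi (1985), we say that a system meets a specification
if it does so with probability~1 however a scheduler resolves its
nondeterministic choices. The results are as follows.

\begin{center}
\begin{tabular}{l|ccc}
 & two hypotheses, & two hypotheses, & three hypotheses,\\
 & fixed & changing & fixed\\ \hline
verifying safety formulas & decidable & decidable & undecidable\\
verifying all temporal formulas & decidable & undecidable & undecidable\\
existence of a safe scheduler & undecidable & undecidable & undecidable
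\end{tabular}
\end{center}

The positive entries allow any finite number of visible states, sensors, and
thresholds, and arbitrary rational likelihoods. They need one of two
conditions on ties. Either the posterior never equals a threshold, or all
comparisons break ties as $\Pr(h_1)\ge c$ does and updating never reverses the
order of beliefs. The second condition can be read off the system, and the
monitor above satisfies it. Under that condition we can also decide whether
the specification holds for \emph{all} priors, and compute exactly those
priors in a given compact subinterval of $(0,1)$ for which it holds. The
negative entries for two hypotheses hold even when both conditions are met.

The main idea is to look at the beliefs from which a violation is possible.
Updating never increases distances between log-odds. We deduce that these
beliefs form intervals whose lengths are bounded away from zero, however
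complicated the runs leading to the violation are. So on every bounded range
they have a finite description. The remaining work is to check such a
description against runs that leave the range, come arbitrarily close to
certainty, and return.

Sections~\ref{s:systems} and~\ref{s:logic} define systems and specifications.
Section~\ref{s:odds} solves the underlying reachability problem, and
Section~\ref{s:decision} applies the solution to verification.
Section~\ref{s:limits} gives the undecidability results. All proofs are in the
appendix.

\section{Systems That Act on Evidence}\label{s:systems}

Let $\cH$ be a finite set of mutually exclusive and exhaustive hypotheses. A
\emph{belief} is a probability measure on $\cH$. An \emph{evidential system}
$\cS$ has a finite set $Q$ of visible states, an initial state $q_0$, and a
finite set of actions. Each action $a$ has a source state, a \emph{guard},
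and, for each $h\in\cH$, a probability measure $\mu_{a,h}$ on $Q\times\cH$
with rational values. The guard is a \emph{test}, that is, a closed
first-order formula built from polynomial inequalities with integer
coefficients in the terms $\Pr(h)$ and real variables. A test is true or false
of a belief. An action is \emph{enabled} at its source state when its guard is
true of the current belief. We assume that some action is always enabled.

If $a$ is performed while $h$ is true, the next state and hypothesis $(q',h')$
are drawn from $\mu_{a,h}$. The agent observes $a$ and $q'$, and its belief
changes from $\nu$ to $\nu'$, where
\begin{equation}\label{e:update}
\nu'(h')\ \text{ is proportional to }\ \sum_{h\in\cH}\nu(h)\,\mu_{a,h}(q',h').
\end{equation}
The hypothesis is \emph{fixed} if $\mu_{a,h}(q',h')=0$ whenever $h'\ne h$. In
that case each action is an evidence space in the sense of Halpern and
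Pucella, whose observations are the possible next states, and
\eqref{e:update} is their rule $\nu'=\nu\oplus w(q',\cdot)$ for combining a
belief with a weight of evidence.

A \emph{scheduler} chooses an enabled action as a function of the states and
actions seen so far. It does not see the hypothesis. A scheduler and a prior
$\nu_0$ determine a probability measure on runs, where a run lists the state,
the true hypothesis, and the belief at each time. A finite run is
\emph{possible} if it has positive probability under some scheduler.

When $\cH=\{h_1,h_2\}$, we identify a belief $\nu$ with its \emph{odds}
$r=\nu(h_1)/\nu(h_2)\in[0,\infty]$. An action $a$ and a next state $q'$ have
an \emph{update matrix} with entries $m_{ij}=\mu_{a,h_i}(q',h_j)$, and
\eqref{e:update} becomes
\begin{equation}\label{e:moebius}
f(r)=\frac{m_{11}r+m_{21}}{m_{12}r+m_{22}}.
\end{equation}

\begin{example}\label{x:monitor}
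For the first sensor of our monitor, the updates are $f(r)=\lambda r$ with
$\lambda\in\{2,1/3\}$. Now suppose that, before each request, an honest
session is taken over by an intruder with probability $\rho$. The hypothesis
is no longer fixed, and the updates become
$f(r)=\lambda(r+\rho)/(1-\rho)$. This is Shiryaev's detector.
\end{example}

\section{Reasoning about Evidence over Time}\label{s:logic}

A \emph{specification} is a formula of linear temporal logic whose atoms are
visible states, hypotheses, and tests. We have the Boolean connectives,
$\bigcirc$ (next), and until, and hence $\Box$ (always) and $\Diamond$
(eventually). Quantifiers over the reals occur only inside tests. A
\emph{safety formula} is built from atoms and negated atoms using $\land$,
$\lor$, $\bigcirc$, $\Box$, and weak until. For example, the first of
\[
\Box(\mathsf{locked}\Rightarrow 10\Pr(h_1)\ge 1)
\qquad\text{and}\qquad
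h_2\Rightarrow\Diamond\Box\neg\mathsf{locked}
\]
is a safety formula, and the second is not. We write $(\cS,\nu_0)\models\phi$
if, with prior $\nu_0$, the runs satisfying $\phi$ have probability~1 under
every scheduler.

With two hypotheses, each test defines a finite union of intervals of odds
with algebraic endpoints, which can be computed (Tarski, 1951). The boundary
points in $(0,\infty)$ of the tests in $\cS$ and $\phi$ are the
\emph{thresholds}. We have to say what happens when the odds equal one.

\begin{definition}\label{d:ties}
Let $\cS$ have two hypotheses. The pair $(\cS,\phi)$ is \emph{one-sided} if
every test has the same truth value at each threshold as it has just above it,
and every update matrix has nonnegative determinant. A prior is
\emph{tie-free} for $(\cS,\phi)$ if no possible finite run ends with the odds
at a threshold.
\end{definition}

The requirement on tests holds for all Boolean combinations of formulas
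$\Pr(h_1)\ge c$. The requirement on determinants says that updating never
reverses the order of two beliefs. It is automatic if the hypothesis is fixed,
and it holds in Example~\ref{x:monitor}.

Tie-freeness puts no restriction on the form of tests or updates. We treat it
as a promise about the input. If the hypothesis is fixed, all but countably
many priors are tie-free. For instance, it is enough that the prior odds be
rational and involve a prime that occurs in no likelihood ratio and no
rational threshold.

\section{Accumulating Evidence}\label{s:odds}

We first set the probabilities aside and ask only where the odds can go. Call
an interval \emph{right-open} if it has no largest element. A nonempty
right-open interval has positive length.

An \emph{odds machine} has a finite set $Q$ of states, a goal state $q_*$, and
finitely many moves $(q,G,f,q')$. Here the guard $G\subseteq(0,\infty)$ is a
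right-open interval whose finite endpoints are algebraic, and $f$ has the form
\eqref{e:moebius} for a nonnegative rational matrix with positive determinant.
The move leads from the configuration $(q,r)$ to $(q',f(r))$ if $r\in G$. Let
$B$ be the set of configurations from which $q_*$ can be reached.

We measure lengths in $(0,\infty)$ on the logarithmic scale. On this scale
every move is \emph{nonexpanding}, that is, it does not increase distances,
because
\[
0<\frac{rf'(r)}{f(r)}
=\frac{(m_{11}m_{22}-m_{12}m_{21})\,r}{(m_{11}r+m_{21})(m_{12}r+m_{22})}\le 1 .
\]
This is a special case of a theorem of Birkhoff (1957). When the hypothesis is
fixed, the moves are translations on this scale, so there is no contraction to
exploit.

A set $X$ of configurations is \emph{$\eps$-thick} if, for every $(q,r)\in X$,
there is an interval $J\ni r$ of length at least $\eps$ with
$\{q\}\times J\subseteq X$.

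\begin{restatable}{lemma}{lemthick}\label{l:thick}
Consider a machine with finitely many moves on $\R$, whose guards are
right-open intervals and whose updates are strictly increasing nonexpanding
maps $\R\to\R$. The set $B$ of configurations from which the goal can be
reached is $\eps$-thick for some $\eps>0$. In particular, this holds for odds
machines.
\end{restatable}

Roughly speaking, when we follow an interval backwards through the machine, it
can get shorter only by being cut at an endpoint of a guard. There are only
finitely many such endpoints, and all pieces lying against the same side of
the same endpoint merge. An argument in this spirit bounds the number of
families of finite orbits of a system of partial isometries (see Gaboriau,
Levitt, \& Paulin, 1994). There every move can be undone; here that is not
needed.

If the odds stayed in a bounded range, Lemma~\ref{l:thick} would give a
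decision procedure at once. We could search in parallel for a run to the goal
and for a finite union of intervals that contains the goal, is closed under
predecessors, and omits the start. This has a consequence of independent
interest.

\begin{restatable}{corollary}{corpam}\label{c:pam}
Suppose that we are given finitely many maps $x\mapsto\alpha x+\beta$ with
$0<\alpha\le1$, each restricted to a bounded interval $[u,v)$, together with a
starting point and a bounded target interval $[u',v')$. If all the data are
real algebraic, it is decidable whether some sequence of these maps takes the
point into the target.
\end{restatable}

Reachability for one-dimensional piecewise affine maps was raised by Koiran,
Cosnard, and Garzon (1994). Ghahremani, Kelmendi, and Ouaknine (2023) decide
reachability of points and of intervals for injective maps with two pieces.
Corollary~\ref{c:pam} restricts the slopes and the target, but allows any
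number of pieces, overlapping images, and nondeterminism. It covers interval
translation maps, whose forward limit sets can be Cantor sets (Boshernitzan \&
Kornfeld, 1995).

The odds, however, need not stay bounded, and arbitrarily long excursions can
matter. Applying $r\mapsto 2r+1$ exactly $i$ times, and then $r\mapsto r/2$
exactly $i$ times, gives $r+1-2^{-i}$. So an endpoint of $B$ may be determined
by a limit that no run attains. We show in the appendix that, for a thick set,
finitely many such limits and finitely many actual paths account for all
excursions. This gives our main technical result.

\begin{restatable}{theorem}{thmodds}\label{t:odds}
It is decidable whether an odds machine can reach its goal from a given
configuration with algebraic odds. Moreover, for every rational $T_0>1$, the
set $B\cap(Q\times[1/T_0,T_0])$ is a finite union of intervals with algebraic
endpoints, and it can be computed.
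\end{restatable}

The restriction to a bounded range in the second statement is needed. A
machine that may double or halve the odds, and can move to its goal from
$[1,3/2)$, succeeds exactly on $\bigcup_{i\in\Z}2^i[1,3/2)$.

\section{Decision Procedures}\label{s:decision}

A safety formula fails exactly when some possible finite run violates it, and
a finite automaton can watch for such runs. Theorem~\ref{t:odds} therefore
applies, once we deal with updates that lead to certainty or forget the old
belief.

\begin{restatable}{theorem}{thmsafety}\label{t:safety}
There is a procedure that, given a system $\cS$ with two hypotheses, a safety
formula $\phi$, and a rational prior $\nu_0$, decides whether
$(\cS,\nu_0)\models\phi$, provided that $(\cS,\phi)$ is one-sided or $\nu_0$
is tie-free.
\end{restatable}

Other formulas depend on infinite runs. Here it matters that the odds measure
evidence and are not an arbitrary counter. If the hypothesis is fixed, then
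almost surely the system either stops performing informative actions or
converges to the truth. Furthermore, once it has passed the last threshold in
the direction of the truth, it has a positive probability of never coming
back. These facts reduce questions about infinite runs to reachability.

\begin{restatable}{theorem}{thmltl}\label{t:ltl}
There is a procedure that, given a system $\cS$ with two hypotheses in which
the hypothesis is fixed, an arbitrary specification $\phi$, and a rational
prior $\nu_0$, decides whether $(\cS,\nu_0)\models\phi$, provided that
$(\cS,\phi)$ is one-sided or $\nu_0$ is tie-free.
\end{restatable}

The reason for working with evidence is that the prior may be unknown. In the
one-sided case we can do without it.

\begin{restatable}{theorem}{thmpriors}\label{t:priors}
Let $(\cS,\phi)$ be one-sided, and suppose that $\phi$ is a safety formula or
that the hypothesis is fixed. It is decidable whether $(\cS,\nu_0)\models\phi$
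for all priors $\nu_0$. For every rational $\delta>0$, the values
$\nu_0(h_1)\in[\delta,1-\delta]$ for which $(\cS,\nu_0)\models\phi$ form a
finite union of intervals with algebraic endpoints, which can be computed.
\end{restatable}

Thus, on such a range of priors, the correctness of the system over unbounded
time is equivalent to a computable formula about the prior in the static logic
of Halpern and Pucella.

\section{The Limits of Verification}\label{s:limits}

With three hypotheses there are two independent likelihood ratios, and they
can serve as the counters of a Minsky machine. This gives a simple counterpart
of the result of van der Meyden and Patra.

\begin{restatable}{theorem}{thmthree}\label{t:three}
For systems with three hypotheses, it is undecidable whether
$(\cS,\nu_0)\models\Box\neg\bad$, where $\bad$ is a visible state. This holds
even if the hypothesis is fixed, exactly one action is enabled at each point,
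and all tests are Boolean combinations of formulas $\Pr(h_1)\ge c$.
\end{restatable}

It is more surprising that two hypotheses suffice if we ask whether a system
can be \emph{made} safe. For an integer counter the corresponding games are
decidable (Serre, 2006). But a game intersects sets of beliefs as well as
taking their unions, and two long intervals can have a very short
intersection. We use this to produce shorter and shorter intervals. Along an
irrational rotation, the visits to these intervals mark off longer and longer
tapes for a Turing machine.

\begin{restatable}{theorem}{thmgames}\label{t:games}
The following problems are undecidable for systems with two hypotheses, even
on inputs that are one-sided and have a rational tie-free prior.
\begin{enumerate}
\item[(a)] Given a system in which the hypothesis is fixed, is there a
scheduler under which $\Box\neg\bad$ has probability~1?
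\item[(b)] Given a system in which the hypothesis may change, does
$(\cS,\nu_0)\models\Diamond\bad$ hold?
\end{enumerate}
\end{restatable}

Part (b) shows that Theorems~\ref{t:safety} and~\ref{t:ltl} cannot be merged
into a single result for arbitrary formulas and a changing hypothesis.

\section{Conclusion}

Subject to a condition on ties, a mechanism that weighs two hypotheses can be
verified exactly and over unbounded time, although it may hold a dense set of
beliefs. This is so for safety formulas in general, and for all temporal
formulas if the hypothesis is fixed.

We leave two questions open. First, our procedure is a terminating search, and
we give no bound on its complexity. Second, we do not know whether the
condition on ties can be removed. A test such as $\Pr(h_1)=1/2$, at a prior
from which it can become true, asks whether a single point is reachable, and
then Lemma~\ref{l:thick} no longer applies.

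\appendix

\section{Proofs}

A \emph{path} is a sequence of moves with matching states, written in the
order of execution. Its \emph{domain} is the set of values from which it can
be executed. Right-open intervals are closed under finite intersections and
under preimages by continuous increasing maps. So every domain is a right-open
interval, and it has positive length if it is nonempty.

\lemthick*

\begin{proof}[Proof of Lemma~\ref{l:thick}]
Consider the finitely many triples consisting of a state $q$, a finite
endpoint $\theta$ of a guard, and a side (left or right). Call such a triple
\emph{active} if some path from $q$ to $q_*$ has a domain that contains all
points sufficiently near $\theta$ and strictly on that side of it. For each
active triple, choose one such domain as its \emph{witness}. Let $\eps>0$ be
at most the length of every witness.

We prove, by induction on the number of moves needed to reach $q_*$, that for
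each $(q,x)\in B$ there is an interval of length at least $\eps$ that contains
$x$ and is a finite union of domains of paths from $q$ to $q_*$. If $q=q_*$,
take $\R$, the domain of the empty path.

Otherwise, let $(q,G,f,q')$ be the first move of a shortest run, and let $J$
be the interval obtained for $(q',f(x))$. The interval $f^{-1}(J)$ has length
at least $\eps$. Indeed, if it is bounded, with endpoints $u<v$, then
$f(u)\le\inf J$ and $f(v)\ge\sup J$ by continuity, so
$v-u\ge f(v)-f(u)\ge\eps$.

The interval $J'=G\cap f^{-1}(J)$ contains $x$ and is a finite union of
domains of paths from $q$ to $q_*$. In particular, it has positive length. If
this length is at least $\eps$, we are done. If not, some endpoint $\theta$ of
$J'$ is a finite endpoint of $G$. One of the finitely many domains making up
$J'$ shows that $q$, $\theta$, and the side on which $J'$ lies form an active
triple. Its witness overlaps $J'$, and their union is the required interval.
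\end{proof}

\corpam*

\begin{proof}[Proof of Corollary~\ref{c:pam}]
Use a machine with one state $q$ besides $q_*$. The given maps are loops at
$q$, and the target is the guard of an identity move to $q_*$. The part of $B$
at $q$ is bounded and, by Lemma~\ref{l:thick}, thick. So it is a finite union
of intervals. Hence the target is unreachable if and only if, for some $i$,
there is a union of $i$ intervals that contains the target, is closed under
preimages by the restricted maps, and omits the starting point. For each $i$
this is a sentence about the real field, which can be decided (Tarski, 1951).
Search in parallel for such an $i$ and for a run to the target.
\end{proof}

The next lemma deals with unbounded odds. Write $I_T=[1/T,T]$. A
\emph{shortcut} is a tuple $(p,I,g,p')$, where $p$ and $p'$ are states, $I$ is
an interval with rational endpoints, and $g:I\to(0,\infty)$ is a rational
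function with rational coefficients, such that for every $r\in I$ the
configuration $(p',g(r))$ is a limit of configurations reachable from $(p,r)$.
We say that the shortcut takes $(p,r)$ to $(p',g(r))$.

\begin{lemma}\label{l:finite}
Given an odds machine, a rational $T_0$, and $\eps$ such that
$\exp(\eps)\in(1,2]$ is rational, we can compute integers $T\ge\max(T_0,2)$
and $N$, and a finite set of shortcuts, with the following property. Let
$X\subseteq Q\times I_{2T}$ be $\eps$-thick, and suppose that
\begin{quote}
$(*)$ $X$ contains every configuration in $Q\times I_T$ that can reach $X$ in
at most $N$ moves, or that is taken into the interior of $X$ by one of the
shortcuts.
\end{quote}
Then $X$ contains every configuration in $Q\times I_T$ that can reach $X$.
\end{lemma}

\begin{proof}
The \emph{mirror image} of a machine is obtained by replacing $r$ with $1/r$.
Its updates again have the form \eqref{e:moebius} with positive determinant.
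This proof does not use the fact that guards are right-open. We therefore
describe the constants and shortcuts needed for large odds, and understand
that the same is done in the mirror image.

\medskip\noindent\emph{Notation.}
Let $k=|Q|$. Call a move \emph{high} if its guard is unbounded above, and
\emph{affine} if its update is $f(r)=\alpha r+\beta$. An update that is not
affine has a finite limit $f(\infty)$. Choose an integer $\Lambda\ge2$ such
that
\begin{itemize}
\item every finite endpoint of a guard is less than $\Lambda$;
\item $1/\Lambda\le f(1)\le\Lambda$ for every move, and $f(\infty)\le\Lambda$
for every move that is not affine;
\item every affine move has $\alpha\ge1/\Lambda$ and
$\alpha+\beta\le\Lambda$, and either $\beta=0$ or $\beta\ge1/\Lambda$.
\end{itemize}
A path $\pi$ of high affine moves acts as $\pi(r)=A_\pi r+S_\pi$. We call
$A_\pi$ its \emph{slope} and $S_\pi$ its \emph{offset}. We have
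$\Lambda^{-|\pi|}\le A_\pi\le\Lambda^{|\pi|}$ and
$0\le S_\pi\le\Lambda^{|\pi|}$. A closed path of this kind is \emph{rising} if
its slope exceeds~1, and \emph{falling} if its slope is less than~1. If its
slope is~1, it is \emph{creeping} if its offset is positive, and \emph{idle}
otherwise.

We choose an integer $n\ge3k$, depending only on the machine and $\eps$, then
$T>2\Lambda^{n+2}$, and finally $N>n$. Each is subject to finitely many
further computable lower bounds, which appear below. We use four facts.

\begin{enumerate}
\item[F1.] If $r\ge T/\Lambda$, then a path of high affine moves whose
prefixes all have slope at least $1/(2\Lambda^n)$ can be executed from $r$,
and then followed by any high move from its last state. This is because all
values along it exceed $\Lambda$. In particular, this applies to paths of
length at most $n$.
\item[F2.] By erasing simple cycles, every path can be reduced to one with
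fewer than $k$ moves; its slope is the product of the slopes of these parts.
Any $k$ consecutive moves contain a simple cycle as a contiguous subpath.
\item[F3.] Given a set $E$ of high affine moves, we can decide whether some
path in $E$ between given states has a given rational slope, and whether $E$
has a creeping closed path. Indeed, the vectors that count the uses of each
move form an effectively semilinear set (Parikh, 1966), and prime
factorization turns both questions into linear conditions on these vectors.
\item[F4.] If an interval $J$ of length at least $\eps$ contains a point
strictly between $u$ and $v$, and the distance from $u$ to $v$ is less than
$\eps$, then $u$ or $v$ is in the interior of $J$.
\end{enumerate}

\noindent\emph{The shortcuts.}
There are two kinds, both with $I=[T/\Lambda,T]$. We use the same letter for a
move and its update.

For the first kind, let $e$ be a high move into $p'$ that is not affine.
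Suppose that, in the graph of high affine moves, some path from $p$ to the
source of $e$ meets a rising or creeping simple cycle. We include
$(p,I,g,p')$, where $g$ is the constant $e(\infty)$. To see that this is a
shortcut, take such a path with at most $2k$ moves and insert $i$ copies of
the cycle. The result can be executed by F1, and its final value tends to
infinity with $i$.

For the second kind, call a set $E$ of high affine moves \emph{commensurable}
if the slopes of its simple cycles all lie in $\gamma^{\Z}$ for some rational
$\gamma>1$. This can be decided by factorization. For each commensurable $E$,
consider the paths $\pi=\pi_1UMD\pi_2$ in $E$ such that $U$ and $D$ are closed
and
\begin{equation}\label{e:hill}
A_U=1/A_D>1,\qquad |\pi_1U|\le n,\qquad |D\pi_2|\le n,\qquad
1/2\le A_\pi\le\Lambda^{k+2}.
\end{equation}
Put $\pi^{(i)}=\pi_1U^iMD^i\pi_2$. Let $x_U$ and $x_D$ be the real fixed
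points of the affine maps $U$ and $D$. The path $U^iMD^i$ sends $x$ to
$x_D+A_M(x-x_U)+A_D^i(M(x_U)-x_D)$. Hence, for some constant $\kappa$,
\begin{equation}\label{e:limit}
\pi^{(i)}(r)=L(r)+\kappa A_D^i,
\qquad\text{where }L(r)=\pi_2\bigl(x_D+A_M(\pi_1(r)-x_U)\bigr).
\end{equation}
If $\pi$ starts at $p$, and $e$ is a high move from the last state of $\pi$ to
$p'$, we include $(p,I,e\circ L,p')$.

This is a shortcut because F1 applies to $\pi^{(i)}$ for all large $i$. A
prefix ending in $\pi_1U^i$ has slope at least $\Lambda^{-n}$. The slope of a
prefix ending in $M$ tends to infinity with $i$. A prefix ending in $D^i\pi_2$
has slope at least $A_\pi\Lambda^{-n}$.

Although $M$ may be long, $L$ depends on $M$ only through $A_M$. By
\eqref{e:hill}, $A_M$ lies in a known compact subset of $(0,\infty)$, and by
F2 it lies in one of finitely many known cosets of $\gamma^\Z$. So there are
finitely many candidates for $A_M$, and F3 tells us which of them occur. Thus
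the set of shortcuts is finite and computable.

\medskip\noindent\emph{A shortest counterexample.}
Suppose that $X$ satisfies $(*)$ but not the conclusion. Take a shortest run
from $(Q\times I_T)\setminus X$ to $X$, say
\[
(p_0,r_0),\ (p_1,r_1),\ \dots,\ (p_{\ell+1},r_{\ell+1}).
\]
By $(*)$, $\ell\ge N$. By minimality, none of $r_1,\dots,r_\ell$ is in $I_T$.
No move jumps across $I_T$, by the bounds on $f(1)$. So, passing to the mirror
image if necessary, we have $r_1,\dots,r_\ell>T$. The first $\ell$ moves are
then affine, $T/\Lambda<r_0\le T$, and all $\ell+1$ moves are high.

Let $\pi$ consist of the first $\ell$ moves, and let $e$ be the last move.
Write $r=r_0$ and $y=\pi(r)>T$. By minimality, $\pi$ has no nonempty idle
subpath. Let $J\ni e(y)$ be an interval of length at least $\eps$ with
$\{p_{\ell+1}\}\times J\subseteq X$.

Let $E$ be the set of moves in $\pi$. Let $\sigma$ be a path in $E$ from $p_0$
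to $p_\ell$ that visits every state of $\pi$ and has at most $k^2$ moves.
There are only finitely many possible pairs $(E,\sigma)$, so a computable
bound that depends on this pair can be imposed for all pairs in advance. We
consider six cases, each under the assumption that the earlier ones fail.

\medskip\noindent\emph{Case 1: no simple cycle in $E$ is rising or creeping.}
The first $n$ moves of $\pi$ contain $\lfloor n/k\rfloor$ disjoint simple
cycles as subpaths, and all of these are falling. Deleting them leaves a path
of slope at most $\Lambda^k$, by F2. So for $n$ large enough, the first $n$
moves have slope at most $1/2$. Then $r_n\le T/2+\Lambda^n<T$, a
contradiction.

\medskip\noindent\emph{Case 2: $y>\Lambda^{k+1}T$.}
The move $e$ is not affine, since otherwise $e(y)\ge y/\Lambda>2T$. As Case~1
fails, a shortcut of the first kind takes $(p_0,r)$ to
$(p_{\ell+1},e(\infty))$. Let $\sigma_0$ be a path in $E$ from $p_0$ to
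$p_\ell$ with fewer than $k$ moves. Then $T/\Lambda^k\le\sigma_0(r)<y$, so
\[
e(\sigma_0(r))<e(y)<e(\infty).
\]
For $T$ large enough, the outer terms are at distance less than $\eps$. By F4,
one of them is in the interior of $J$. Either way $(*)$ gives $(p_0,r)\in X$,
a contradiction.

\medskip
From now on $y\le\Lambda^{k+1}T$, so $A_\pi\le y/r\le\Lambda^{k+2}$. As in the
proof of Lemma~\ref{l:thick}, $e^{-1}(J)$ has length at least $\eps$. Let
$K\subseteq e^{-1}(J)$ be an interval of length exactly $\eps$ that contains
$y$. Then $K\subseteq[T/2,\,2\Lambda^{k+1}T]$.

\medskip\noindent\emph{Case 3: no simple cycle in $E$ is falling.}
By F2, every path in $E$ has slope at least $\Lambda^{-k}$. The path $\pi$
contains $\lfloor\ell/k\rfloor$ disjoint simple cycles as subpaths, each
rising or creeping. The number of rising ones is bounded, because the product
of their slopes is at most $\Lambda^kA_\pi\le\Lambda^{2k+2}$. Each creeping
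one contains a move with $\beta\ge1/\Lambda$, which contributes at least
$\Lambda^{-k-1}$ to $y$. So there are at most $\Lambda^{2k+2}T$ of those. This
bounds $\ell$, and we take $N$ larger than the bound.

\medskip\noindent\emph{Case 4: $E$ has a creeping closed path.}
By F3 we can find one, say $Z$. Insert copies of a falling simple cycle into
$\sigma$ to get a path $\sigma'$ of slope at most $1/4$, and require
$n\ge|\sigma'|+|Z|$. Then $\sigma'(r)\le T/4+\Lambda^n<T/2$. Inserting $i$
copies of $Z$ at one place in $\sigma'$ gives a path to which F1 applies. Its
final value is $\sigma'(r)+is$, where $s>0$ does not depend on $T$ or $r$. The
endpoints of $K$ differ by at least $\eps T/2$, which exceeds $s$ for $T$
large enough. So for some $i\le2\Lambda^{k+1}T/s$ the final value is in $K$.
For $N$ large enough, this path followed by $e$ contradicts $(*)$.

\medskip\noindent\emph{Case 5: $E$ is not commensurable.}
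Now $E$ has both rising and falling simple cycles. An additive semigroup of
reals with elements of both signs is either contained in a cyclic group or
dense. Hence the slopes of the paths obtained by inserting simple cycles into
$\sigma$ are dense in $(0,\infty)$. By search, we find finitely many of these
paths such that every point of $[1/2,\,2\Lambda^{k+2}]$ is at distance less
than $\eps/4$ from one of their slopes. We require $n$ to bound their lengths.

Let $z$ be the midpoint of $K$ on the logarithmic scale. One of these paths,
$\sigma'$, has slope within $\eps/4$ of $z/r$. Its offset is at most
$\Lambda^n$, so for $T$ large enough $\sigma'(r)$ is within $\eps/4$ of
$A_{\sigma'}r$. Thus $\sigma'(r)\in K$, and $\sigma'$ followed by $e$
contradicts $(*)$.

\medskip\noindent\emph{Case 6: $E$ is commensurable.}
We cut a hill out of $\pi$, as is done for one-counter automata (Valiant \&
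Paterson, 1975). Let $A_i$ be the slope of the first $i$ moves of $\pi$, and
let $\beta_i$ be the offset of the $i$th move. Then
\begin{equation}\label{e:sum}
r_i=A_i\Bigl(r+\sum_{j=1}^i\beta_j/A_j\Bigr).
\end{equation}
Since $\pi$ has no idle or creeping subpath, the pairs $(p_i,A_i)$ are
distinct. For a fixed state, the corresponding $A_i$ lie in one coset of
$\gamma^\Z$. Consequently, at most $k(1+\log_\gamma(v/u))$ indices $i$ have
$A_i\in[u,v]$. Also, the sum of $\beta_j/A_j$ over the indices with
$A_j\ge1/(2\Lambda)$ is at most $C=2k\Lambda^2\gamma/(\gamma-1)$.

Require $T\ge C$. If $i$ were the first index with $A_i<1/2$, then
$A_i\ge1/(2\Lambda)$, and \eqref{e:sum} would give $r_i<(T+C)/2\le T$. So
every $A_i$ is at least $1/2$, and the sum in \eqref{e:sum} is at most $C$.

Let $\Gamma\ge\Lambda^{k+3}$ be a power of $\gamma$, and let $b$ be an integer
greater than $k^2(1+\log_\gamma\Lambda)^2$. Require
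$n>k(1+\log_\gamma(2\Gamma^b))$. Then fewer than $n$ indices have
$A_i<\Gamma^b$. Since $\ell>n$, some $A_i$ is at least $\Gamma^b$. For
$1\le j\le b$, let $s_j$ be the first and $t_j$ the last index $i$ with
$A_i\ge\Gamma^j$. Since $A_0,A_\ell<\Gamma$, both $A_{s_j}/\Gamma^j$ and
$A_{t_j}/\Gamma^j$ lie in $[1,\Lambda)$. Hence the tuple
\[
\bigl(p_{s_j},\ A_{s_j}/\Gamma^j,\ p_{t_j},\ A_{t_j}/\Gamma^j\bigr)
\]
takes fewer than $b$ values, and it is the same for some $j<j'$. Cutting $\pi$
at $s_j<s_{j'}\le t_{j'}<t_j$ gives $\pi=\pi_1UMD\pi_2$, where $U$ and $D$ are
closed and $A_U=\Gamma^{j'-j}=1/A_D$. All indices before $s_{j'}$ or after
$t_{j'}$ have $A_i<\Gamma^b$. So \eqref{e:hill} holds, and the shortcut given
by $e\circ L$ is in our set.

Consider the shorter path $\pi^{(0)}=\pi_1M\pi_2$. The slope of each of its
prefixes is that of the corresponding prefix of $\pi$, possibly divided by
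$A_U\le\Lambda^n$. So F1 applies to it. By \eqref{e:sum}, both $\pi^{(0)}(r)$
and $y$ lie between $A_\pi r$ and $A_\pi(r+\Lambda^nC)$. By \eqref{e:limit},
they differ by $|\kappa|(1-A_D)\ge|\kappa|/2$. Hence
$|\kappa|\le2\Lambda^{n+k+2}C$, a bound that does not depend on $T$.

If $\kappa=0$, then $\pi^{(0)}(r)=y$, contradicting minimality. Otherwise, by
\eqref{e:limit}, $y$ lies strictly between $\pi^{(0)}(r)$ and $L(r)$. These
two numbers differ by $|\kappa|$, and $y>T$, so for $T$ large enough their
logarithmic distance is less than $\eps$. By F4, one of them is in the
interior of $K$. If it is $\pi^{(0)}(r)$, we have a shorter run to $X$. If it
is $L(r)$, then $e(L(r))$ is in the interior of $J$, and $(*)$ gives
$(p_0,r)\in X$. Both are contradictions.
\end{proof}

\thmodds*

\begin{proof}[Proof of Theorem~\ref{t:odds}]
Add unguarded loops at $q_*$ that double and halve the odds. This does not
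change $B$. Given $\eps$ and $T_0$, apply Lemma~\ref{l:finite}. Call $X$ a
\emph{certificate} if it is an $\eps$-thick subset of $Q\times I_{2T}$ that
contains $\{q_*\}\times I_T$ and satisfies $(*)$. By the lemma and the new
loops, every certificate contains $B\cap(Q\times I_T)$.

If $B$ is $\eps$-thick, then some certificate agrees with $B$ on
$Q\times I_T$. To get one, choose for each configuration in
$B\cap(Q\times I_T)$ an interval of length exactly $\eps$ that contains it and
lies in $B$, and let $X$ be the union. A configuration that can reach $X$ is
in $B$. So is one that a shortcut takes into the interior of $X$, by the
definition of a shortcut. Thus $(*)$ holds.

An $\eps$-thick subset of $Q\times I_{2T}$ consists of at most
$2|Q|\log(2T)/\eps$ intervals. It is described by their endpoints and by which
endpoints it includes. Since $\exp(\eps)$ is rational, being a certificate is
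a first-order property of this description over the real field. So statements
that quantify over certificates can be decided, and admit effective
elimination of quantifiers (Tarski, 1951).

To decide whether $(q,r)\in B$, choose $T_0$ with $r\in I_{T_0}$. Search for a
run to $q_*$. In parallel, for $\eps=\log(1+1/i)$ and $i=1,2,\dots$, ask
whether some certificate omits $(q,r)$. By Lemma~\ref{l:thick}, exactly one of
the two searches succeeds.

For the second statement, we first compute an $\eps$ for which $B$ is
$\eps$-thick. By the proof of Lemma~\ref{l:thick}, it suffices to decide which
triples are active, since witnesses can then be found by search. Add to each
nonempty guard its left endpoint, if that is positive. The domain of each path
changes by only finitely many points, and if nonempty it now has the form
$[u,v)$ or $(0,v)$. So $(q,\theta,\text{right})$ is active in the old machine
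if and only if the new machine can reach $q_*$ from $(q,\theta)$. We have just
shown how to decide this. For the left side, pass to the mirror image, give
its guards the form $[u,v)$ or $(0,v)$, and argue in the same way.

With this $\eps$, decreased if necessary so that Lemma~\ref{l:finite} applies,
$B\cap(Q\times I_{T_0})$ consists of the configurations in $Q\times I_{T_0}$
that belong to every certificate. Eliminating quantifiers gives the required
description.
\end{proof}

We now return to systems with two hypotheses. The thresholds divide the odds
into \emph{cells}, on each of which all tests are constant. The sets $\{0\}$
and $\{\infty\}$ are cells. The others are the intervals into which the
thresholds cut $(0,\infty)$. In the one-sided case each threshold belongs to
the cell on its right. In the tie-free case the thresholds never occur, and we
leave them out. The \emph{label} of a point of a run consists of its visible
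state, its true hypothesis, and its cell.

\begin{lemma}\label{l:regular}
Suppose that $(\cS,\phi)$ is one-sided or that $\nu_0$ is tie-free. Given a
deterministic finite automaton that reads labels, we can decide, for rational
$\nu_0$, whether it accepts some possible finite run. In the one-sided case,
we can also compute an odds machine and a state $p$ such that, for all prior
odds $r\in(0,\infty)$, the automaton accepts some possible finite run if and
only if $(p,r)\in B$.
\end{lemma}

\begin{proof}
A finite run is possible exactly when its initial hypothesis has positive
prior probability, and each step uses an enabled action $a$ and an outcome
with $\mu_{a,h}(q',h')>0$.

Build a machine whose states are the triples $(q,h,s)$, where $s$ is a state
of the automaton. For each cell $C\subseteq(0,\infty)$, each action enabled at
$q$ on $C$, and each outcome $(q',h')$ that is possible under $h$ and has an
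invertible update matrix, add a move with guard $C$ and update
\eqref{e:moebius}. It leads to $(q',h',s')$, where $s'$ is obtained from $s$
by reading $(q,h,C)$. Add an identity move with guard $C$ to the goal whenever
reading $(q,h,C)$ from $s$ leads to acceptance.

In the one-sided case this is an odds machine. In the tie-free case some
determinants may be negative. We then add a bit to the state, saying whether
the machine holds $r$ or $1/r$, and flip it on those moves. This makes all
determinants positive, and the guards remain open intervals.

Two kinds of step have been omitted: those that start from odds $0$ or
$\infty$, and those with a singular update matrix, whose update is constant.
The odds after any such step belong to a computable finite set $F$ of
rationals, together with $0$ and $\infty$. Add the prior odds to $F$. A run
splits into segments, each beginning with odds in $F$ and ending with an
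omitted step or with acceptance. Whether there is a segment with a given
beginning and end can be decided: by inspection if it begins at $0$ or
$\infty$, and by Theorem~\ref{t:odds} otherwise. In the tie-free case the
machine ignores only segments that meet a threshold, and these are not part of
any possible run. What is left is reachability in a finite graph.

For the last statement, determine in this way from which configurations with
odds in $F$ acceptance is possible. For each singular step leading to one of
them, add an identity move to the goal, guarded by the cell in which the step
is taken. Finally, add a state $p$ with identity moves to the two initial
triples.
\end{proof}

\thmsafety*

\begin{proof}[Proof of Theorem~\ref{t:safety}]
From a safety formula we can compute a finite automaton such that a run
violates the formula if and only if the automaton accepts one of its prefixes
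(Kupferman \& Vardi, 2001). There are only countably many possible finite
runs. So $\phi$ fails with positive probability under some scheduler if and
only if one of them is accepted. Now apply Lemma~\ref{l:regular}.
\end{proof}

\thmltl*

\begin{proof}[Proof of Theorem~\ref{t:ltl}]
For each hypothesis $h$ with $\nu_0(h)>0$, we decide whether some scheduler
gives $\neg\phi$ positive probability conditional on $h$. We treat $h_1$. The
argument for $h_2$ is the same, with $1/r$ in place of $r$. All probabilities
below are conditional on $h_1$. Write $\mu_{a,i}(q')$ for
$\mu_{a,h_i}(q',h_i)$.

Compute a deterministic Muller automaton for $\neg\phi$ (Vardi \& Wolper,
1986; Safra, 1988). Whether it accepts a run depends only on the set of states
that it visits infinitely often. Let $z$ range over pairs consisting of a
visible state and a state of the automaton. Given $h_1$, the current $z$ is
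determined by what the scheduler sees.

Call $a$ \emph{neutral} if $\mu_{a,1}=\mu_{a,2}$. Call the unbounded cell in
$(0,\infty)$ the \emph{top} cell. For each cell $C$, form a finite Markov
decision process $M_C$ on the pairs $z$. It has the transition probabilities
$\mu_{a,1}$, and the automaton reads labels with hypothesis $h_1$ and cell
$C$. Among the actions enabled on $C$, it has
\begin{itemize}
\item all of them, if $C=\{\infty\}$;
\item those for which $\mu_{a,1}(q')>0$ implies $\mu_{a,2}(q')>0$, if $C$ is
the top cell;
\item the neutral ones, otherwise.
\end{itemize}
An \emph{end component} is a nonempty set of state-action pairs that is
strongly connected and closed under all outcomes of its actions (Courcoubetis
\& Yannakakis, 1995; de Alfaro, 1997). Call $(z,C)$ \emph{accepting} if $z$
belongs to an end component of $M_C$ whose set of automaton states satisfies
the Muller condition. We claim that some scheduler gives $\neg\phi$ positive
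probability if and only if some possible finite run with hypothesis $h_1$ ends
in an accepting pair. The theorem then follows from Lemma~\ref{l:regular}.

Fix a scheduler, and let $r_t$ be the odds at time $t$. Choose $\rho\in(0,1)$
such that $\sum_{q'}\sqrt{\mu_{a,1}(q')\mu_{a,2}(q')}\le\rho$ for every action
that is not neutral. This is possible by the Cauchy--Schwarz inequality. If
$N_t$ counts the actions before time $t$ that are not neutral, then
$\rho^{-N_t}r_t^{-1/2}$ is a nonnegative supermartingale, and so is almost
surely bounded. Hence, almost surely, either all actions are eventually
neutral or $r_t\to\infty$. In both cases the odds eventually stay in one cell
$C$.

It is also almost sure that, if an action is used infinitely often at the same
$z$ and in the same cell, then each of its possible outcomes follows it
infinitely often. If $C$ is the top cell, such an action therefore has no
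outcome that is possible under $h_1$ and impossible under $h_2$, since that
outcome would make the odds infinite. It follows that the pairs $(z,a)$ used
infinitely often almost surely form an end component of $M_C$. So if
$\neg\phi$ has positive probability, an accepting pair is reached with
positive probability.

Conversely, suppose that a possible finite run ends in an accepting pair
$(z,C)$ with odds $r$. Let the scheduler follow that run. Afterwards, as long
as the odds stay in $C$, let it use the actions of the end component in
rotation at each state. In $M_C$, this strategy almost surely visits exactly
the states of the component infinitely often. So it suffices to show that the
odds computed along this play of $M_C$ stay in $C$ with positive probability.

They do not change unless $C$ is the top cell. In that case they remain
finite, and $1/r_t$ is a nonnegative supermartingale. We argue as for Ville's
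(1939) inequality. If $\tau$ is the time at which the odds leave $C$, then
$1/r_\tau>1/r$ whenever $\tau$ is finite. Optional stopping gives
$\mathrm{E}[1/r_\tau;\ \tau<\infty]\le1/r$. Hence $\tau$ is infinite with
positive probability.
\end{proof}

\thmpriors*

\begin{proof}[Proof of Theorem~\ref{t:priors}]
The last two proofs give a finite automaton, independent of the prior, that
accepts some possible finite run exactly when the specification fails. By
Lemma~\ref{l:regular}, the prior odds in $(0,\infty)$ at which it fails are
those $r$ with $(p,r)\in B$, for a computable odds machine and state $p$.
Theorem~\ref{t:odds} now gives the second statement.

This set of odds is a union of right-open intervals. So it is nonempty if and
only if it meets the dense set $\{2^i3^j:i,j\in\Z\}$. Add a new state with
loops that multiply and divide by $2$ and by $3$, and with an identity move to
$p$. Then ask whether the goal can be reached from the new state with odds~1.
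The two remaining priors, with odds $0$ and $\infty$, are handled by
Theorems~\ref{t:safety} and~\ref{t:ltl}.
\end{proof}

\thmthree*

\begin{proof}[Proof of Theorem~\ref{t:three}]
We simulate a deterministic two-counter machine started with both counters at
zero. Whether such a machine halts is undecidable (Minsky, 1967). The visible
state holds the instruction, and the counter values $(x,y)$ are represented by
the belief proportional to $(1,\,8^{-x},\,2\cdot8^{-y})$. The prior is
$(1/4,1/4,1/2)$.

To change a counter, we multiply the belief by a vector $v$ of the form
$(1,8^{\pm1},1)$ or $(1,1,8^{\pm1})$. This is done by an action that, under
$h_i$, goes to the next instruction with probability $v_i/16$, and otherwise
goes to a harmless absorbing state.

To test the counters, note that $\Pr(h_1)=1/(1+s)$, where
$s=8^{-x}+2\cdot8^{-y}$. We have $s\le3/8$ if both counters are positive,
$1<s\le5/4$ if only $x$ is zero, $2<s\le17/8$ if only $y$ is zero, and $s=3$
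if both are zero. The tests $\Pr(h_1)\ge c$ for $c\in\{2/3,2/5,2/7\}$ separate
these cases. Let $\bad$ be the halting instruction. It is reached with
positive probability if and only if the machine halts.
\end{proof}

\thmgames*

\begin{proof}[Proof of Theorem~\ref{t:games}]
Let $\mathcal M$ be a deterministic Turing machine that starts on a blank
tape, never moves left of its starting cell, and idles once it halts. We embed
$\mathcal M$ in a process on the circle, describe a game that evaluates this
process, and turn the game into a system.

\medskip\noindent\emph{Shrinking intervals.}
Let $\omega=\log_2(3/2)$, which is irrational. On the circle $\R/\Z$, define
\begin{gather*}
W_0=\bigl[0,\ \log_2(8/7)\bigr),\qquad
V_0=\bigl[\log_2(5/4),\ \log_2(10/7)\bigr),\\
W_{t+1}=W_t\setminus V_t,\qquad V_{t+1}=(V_t\setminus W_t)+\omega .
\end{gather*}
We claim that $W_t$ and $V_t$ are half-open arcs of the same length
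$\ell_t\in(0,1/4)$, and that neither $\ell_t$ nor the displacement between the
arcs lies in $\Z+\Z\omega$. For $t=0$ this follows from unique factorization.
If the arcs are disjoint, the length is unchanged and the displacement changes
by $\omega$. If they overlap, the displacement is $\pm d$ with $0<d<\ell_t$.
Removing the overlap leaves arcs of length $d$ with displacement $\pm\ell_t$,
to which $\omega$ is then added. This proves the claim.

Moreover, $\ell_t\to0$. Otherwise the decreasing sequences $W_t$ and
$V_t-t\omega$ would contain fixed nonempty open arcs $W$ and $V$. For some $t$
the arc $V+t\omega$ meets $W$, and then a point of $W$ is missing from
$W_{t+1}$.

\medskip\noindent\emph{Tapes.}
Think of each point $y$ of the circle as a tape cell whose right neighbor is
$y+\omega$. The cells in $W_t$ are the \emph{walls} at time $t$. Since
$\omega$ is irrational, every cell has walls on both sides of it. A
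\emph{zone} is a wall together with the cells to its right, up to but not
including the next wall.

At time $0$ all cells are blank, and each wall carries a head of $\mathcal M$
in its initial state. From time $t$ to time $t+1$, a zone whose wall is in
$V_t$ is erased: its cells become blank and lose their head. Every other zone
performs one step of $\mathcal M$, unless its head would move onto the next
wall, in which case it waits. Erased zones lose their walls, and so become
blank extensions of surviving zones. By induction, every zone, padded with
blanks, is a configuration in the computation of $\mathcal M$. So a halted
head appears only if $\mathcal M$ halts.

Conversely, suppose that $\mathcal M$ halts in $s$ steps. Since $\ell_t\to0$,
there is a time $t$ from which on all zones have more than $s$ cells. Every
orbit $y+\Z\omega$ meets $W_{t+s}$. The head belonging to such a wall never
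waits between times $t$ and $t+s$. So a halted head appears on every orbit.

Let the \emph{status} of a cell at time $t$ consist of its symbol, its head
state if any, and whether it is in $W_t$ and in $V_t$. Let $d_t(y)$ say
whether the wall of the zone of $y$ is in $V_t$. The status of $y$ at time
$t+1$ is a fixed function of $d_t(y)$ and the statuses of $y-\omega$, $y$, and
$y+\omega$ at time $t$.

\medskip\noindent\emph{The game.}
Two players, Prover and Refuter, play with a finite control and a number $r$,
initially $11$. At each step, one player chooses the next control state, or
$r$ is multiplied by a constant in $\{2,1/2,3/2,2/3\}$, or the control
branches on a test $r\ge\theta$. The play may end in $\bad$, which is a win
for Prover, or in $\ok$. Refuter wins all plays that do not end in $\bad$.

Write $x=\log_2r$, so that the multiplications add $\pm1$ or $\pm\omega$ to
$x$. A value $x=t+y\ge0$, with $t$ an integer and $y\in[0,1)$, stands for cell
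$y$ at time $t$.

The control can move to a neighboring cell at the same time as follows. To
move right, Prover announces whether $y+\omega\ge1$. Refuter may challenge
this. If she does, the control subtracts $1$ from $x$ until $x<1$, makes the
comparison, and ends the play, which Prover wins exactly when he told the
truth. If she does not, the control adds $\omega-1$ or $\omega$ to $x$,
according to the announcement. Moving left is similar, with the announcement
of whether $y<\omega$.

There are two kinds of claim that Prover may have to defend.
\begin{itemize}
\item \emph{The current cell has a given status.} If $x<0$, Prover loses. If
$0\le x<1$, the claim is checked by comparing $x$ with the endpoints of $W_0$
and $V_0$. Otherwise the control subtracts $1$ from $x$. Prover names three
statuses and a value of $d$ that yield the claimed status, and loses if he
cannot. Refuter picks one of these four claims, the control moves to the
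relevant cell, and Prover defends that claim.
\item \emph{At the current cell, $d$ has a given value.} Prover announces the
status of the cell, and Refuter may make him defend it instead. If she does
not, and the announced status is that of a wall, the play ends, and Prover
wins exactly when the announced membership in $V_t$ agrees with his claim. If
it is not that of a wall, the control moves left and the claim about $d$ is
repeated.
\end{itemize}
Prover can win from a claim if and only if it is true. This follows by
induction on $t$, treating claims about status first. If the claim is true, he
wins by always telling the truth; the search for a wall ends because there is
one to the left. If it is false, Refuter challenges the first false
announcement, and without a false announcement Prover cannot reach $\bad$.

At the start, Prover adds $\pm1$ and $\pm\omega$ to $x$ as often as he likes,
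and then claims a status with a halted head. Thus Prover has a winning
strategy if $\mathcal M$ halts, and Refuter has one if it does not. Every
infinite play contains infinitely many multiplications.

\medskip\noindent\emph{Part (a).}
Let $r$ be the odds, so that $\nu_0(h_1)=11/12$. The scheduler makes Refuter's
choices. Prover's choices are made uniformly at random, independently of the
hypothesis. A branch is a pair of actions with complementary guards. A
multiplication by $c$ is an action that proceeds with probability $c/(1+c)$
under $h_1$ and $1/(1+c)$ under $h_2$, and otherwise goes to $\ok$. The states
$\ok$ and $\bad$ are absorbing.

The hypothesis is fixed and the input is one-sided. The odds always have the
form $11\cdot2^i3^j$, while the thresholds are $1$, $8/7$, $5/4$, $4/3$,
$10/7$, $3/2$, and $2$. So the prior is tie-free. Every finite play that is
consistent with the scheduler has positive probability. Hence some scheduler
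avoids $\bad$ with probability~1 if and only if Refuter has a winning
strategy, that is, if and only if $\mathcal M$ does not halt.

\medskip\noindent\emph{Part (b).}
Change the action at $\ok$ so that it draws a new hypothesis from $\nu_0$ and
restarts the game. Its update matrix has determinant zero and resets the odds
to $11$, so the input is still one-sided and the prior is still tie-free. If
$\mathcal M$ does not halt, the scheduler avoids $\bad$ by following Refuter's
strategy in every round.

If $\mathcal M$ halts, then by K\"onig's lemma Prover has a strategy that wins
within a bounded number of steps. So there is an $\eta>0$ such that, whatever
the scheduler does and whatever happened before, each round ends in $\bad$
with probability at least $\eta$. Each round ends almost surely, since every
multiplication goes to $\ok$ with probability at least $1/3$. Thus
$\Diamond\bad$ has probability~1 under every scheduler.
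\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{1pt}}

\item Birkhoff, G. (1957). Extensions of Jentzsch's theorem.
\emph{Transactions of the American Mathematical Society}, 85, 219--227.

\item Boshernitzan, M., \& Kornfeld, I. (1995). Interval translation mappings.
\emph{Ergodic Theory and Dynamical Systems}, 15, 821--832.

\item Br\'azdil, T., Bro\v{z}ek, V., Etessami, K., Ku\v{c}era, A., \&
Wojtczak, D. (2010). One-counter Markov decision processes. In \emph{Proc.\
ACM-SIAM Symposium on Discrete Algorithms}.

\item Courcoubetis, C., \& Yannakakis, M. (1995). The complexity of
probabilistic verification. \emph{Journal of the ACM}, 42, 857--907.

\item de Alfaro, L. (1997). \emph{Formal Verification of Probabilistic
Systems}. Ph.D.\ thesis, Stanford University.

\item Gaboriau, D., Levitt, G., \& Paulin, F. (1994). Pseudogroups of
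isometries of $\R$ and Rips' theorem on free actions on $\R$-trees.
\emph{Israel Journal of Mathematics}, 87, 403--428.

\item Ghahremani, F., Kelmendi, E., \& Ouaknine, J. (2023). Reachability in
injective piecewise affine maps. In \emph{Proc.\ Symposium on Logic in
Computer Science}. arXiv:2301.09752.

\item Halpern, J. Y., \& Pucella, R. (2006). A logic for reasoning about
evidence. \emph{Journal of Artificial Intelligence Research}, 26, 1--34.
arXiv:cs/0405098.

\item Huang, X., Luo, C., \& van der Meyden, R. (2011). Symbolic model
checking of probabilistic knowledge. In \emph{Proc.\ Theoretical Aspects of
Rationality and Knowledge}.

\item Koiran, P., Cosnard, M., \& Garzon, M. (1994). Computability with
low-dimensional dynamical systems. \emph{Theoretical Computer Science}, 132,
113--128.

\item Kupferman, O., \& Vardi, M. Y. (2001). Model checking of safety
properties. \emph{Formal Methods in System Design}, 19, 291--314.

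\item Minsky, M. (1967). \emph{Computation: Finite and Infinite Machines}.
Prentice-Hall.

\item Parikh, R. (1966). On context-free languages. \emph{Journal of the ACM},
13, 570--581.

\item Safra, S. (1988). On the complexity of $\omega$-automata. In
\emph{Proc.\ Symposium on Foundations of Computer Science}.

\item Serre, O. (2006). Parity games played on transition graphs of
one-counter processes. In \emph{Proc.\ Foundations of Software Science and
Computation Structures}.

\item Shiryaev, A. N. (1963). On optimum methods in quickest detection
problems. \emph{Theory of Probability and Its Applications}, 8, 22--46.

\item Tarski, A. (1951). \emph{A Decision Method for Elementary Algebra and
Geometry}. University of California Press.

\item Valiant, L. G., \& Paterson, M. S. (1975). Deterministic one-counter
automata. \emph{Journal of Computer and System Sciences}, 10, 340--350.

\item van der Meyden, R., \& Patra, M. K. (2015). Undecidable cases of model
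checking probabilistic temporal-epistemic logic. In \emph{Proc.\ Theoretical
Aspects of Rationality and Knowledge}. Full version: arXiv:1511.03003.

\item Vardi, M. Y. (1985). Automatic verification of probabilistic concurrent
finite-state programs. In \emph{Proc.\ Symposium on Foundations of Computer
Science}.

\item Vardi, M. Y., \& Wolper, P. (1986). An automata-theoretic approach to
automatic program verification. In \emph{Proc.\ Symposium on Logic in Computer
Science}.

\item Ville, J. (1939). \emph{\'Etude critique de la notion de collectif}.
Gauthier-Villars.

\item Wald, A. (1945). Sequential tests of statistical hypotheses.
\emph{Annals of Mathematical Statistics}, 16, 117--186.

\end{list}

\paragraph{Note on sources.}
Two devices in the proof of Theorem~\ref{t:games} are borrowed. Running copies
of a Turing machine between walls that are later removed is a technique from
cellular automata; see L.~Boyer, V.~Poupet, and G.~Theyssier, On the
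complexity of limit sets of cellular automata associated with probability
measures, \emph{Proc.\ Mathematical Foundations of Computer Science}, 2006.
Checking a computation by letting one player challenge the other's claims
about its cells goes back to A.~K.~Chandra, D.~C.~Kozen, and
L.~J.~Stockmeyer, Alternation, \emph{Journal of the ACM}, 28, 114--133, 1981.

\end{document}
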